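# Sharp Thresholds for FDR Control with Approximate Knockoffs: How Many Moments Must Match?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs are usually generated by matching a few moments of the covariates. Fan, Gao, Lv and Xu (2025) justified this for three particular statistics and proposed a general rule: a statistic that uses $\ell$ sample moments calls for $\ell$ matched moments. We show that for every $\ell\ge2$ the correct number is $2\ell$, and we find the sharp dimension exponent below which $2\ell$ moments suffice. For statistics computed from the sample mean and Gram matrix, such as the Lasso, we determine the whole tradeoff. Up to logarithmic factors, matching $m$ moments controls the false discovery rate (FDR) of all such statistics if and only if $p\ll n^{1-1/\lfloor m/2\rfloor}$. Above this threshold the worst-case FDR tends to one. The guarantees hold for sub-Gaussian data with a Gaussian component. They need no assumption on signal strength, sparsity or the regularity of the statistic. Standard statistics also fail: marginal correlations with Gaussian knockoffs, and ridge regression with any fixed number of matched moments when $p\asymp n$.

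## 1 Introduction

The model-X knockoffs filter (Candès et al., 2018) selects variables by comparing each feature $X_j$ with a synthetic copy $\widehat X_j$. If swapping a feature with its copy leaves the joint law unchanged, the FDR is controlled whichever importance statistic is used. Exact copies require the distribution of $X$, so in practice swap invariance is imposed only on some moments. Gaussian knockoffs match two moments, and deep knockoffs (Romano et al., 2020) aim at more.

Fan et al. (2025) gave the first FDR theory for this practice. They studied Gaussian knockoffs with marginal correlations, least squares and the debiased Lasso, assuming many strong signals and sparse dependence. They recommended matching $\ell$ moments whenever the statistic depends on the first $\ell$ sample moments, and left the justification open. Behind this rule are two questions:

- How many moments must match for *every* statistic based on $\ell$ sample moments to control the FDR?
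- How large can the number $p$ of features then be, relative to the sample size $n$?

Table 1 gives our answers. Below the critical dimension, all statistics of order $\ell$ control the FDR asymptotically. Above it, some statistic has FDR tending to one. The factor of two arises because a statistic sees the fluctuations of the sample moments, whose covariance involves moments of twice the order.

**Table 1.** Critical dimensions, up to factors $n^{o(1)}$ (Theorems 2 and 3).

| Order of statistic | Moments matched | Critical dimension |
|---|---|---|
| $\ell\ge2$ | $m<2\ell$ | failure whenever $p\to\infty$ |
| $\ell=2$ | any $m\ge4$ | $n^{1-1/\lfloor m/2\rfloor}$ |
| $\ell\ge2$ | $2\ell\le m<3\ell$ | $n^{1/\lfloor(3\ell-1)/2\rfloor}$ |
| $\ell\ge2$ | $3\ell\le m<4\ell$ | $n^{2/(2\ell-1)}$ |
| $\ell\ge3$ | $m\ge4\ell$ | between $n^{2/(2\ell-1)}$ and $n^{2/(2\ell-2)}$ |

The closest guarantee for arbitrary statistics is that of Barber et al. (2020). It requires each null feature to be nearly indistinguishable from its knockoff in the full data, which moments matching does not ensure. We apply their leave-one-out argument to the sample moments instead. Fan et al. (2023) require a close coupling with exact knockoffs, which need not exist here. For testing a single hypothesis with a particular statistic, Katsevich and Ramdas (2022) showed that two conditional moments suffice.

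Our proofs are also related to total variation limit theorems for Wishart matrices (Bubeck et al., 2016; Bubeck and Ganguly, 2018; Chételat and Wells, 2019) and Wishart tensors (De and Kunisky, 2026). Those theorems concern vectors with independent coordinates. We allow dependent coordinates and compare the two laws directly, without a Gaussian limit. The tools we borrow are Lindeberg's replacement method, Hermite expansions of Gaussian mixtures (as in Wu and Yang, 2020), Malliavin integration by parts, and a moment inequality of Chen and Sanz-Alonso (2026).

Section 2 sets up the framework. Sections 3 and 4 state the results for two-moment-based and higher-order statistics, and Section 5 lists what remains open. The remaining proofs are in the Supplementary Material.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_\lambda$ for the $L^\lambda$ or $\ell_\lambda$ norm. For a signed measure, $\|\cdot\|_1$ is the total variation norm. The symbols $G,G',G_1,\dots$ denote independent standard Gaussian arrays. The Legendre polynomial of degree $s$ is $h_s$, so $|h_s|\le1$ on $[-1,1]$. Limits are taken as $n\to\infty$, with $\ell$, $m$ and the level $q\in(0,1)$ fixed.

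## 2 A general framework

### 2.1 Model setting and approximate knockoffs inference

Let $X\in\mathbb R^p$ be the features, $Y$ the response and $\mathcal H_0$ the set of null features. The knockoff vector $\widehat X$ is independent of $Y$ given $X$. We observe $n$ independent copies $Z_1,\dots,Z_n$ of
$$Z=(X,\widehat X,Y)\in\mathbb R^d,\qquad d=2p+1.$$
Let $P_j$ swap $X_j$ and $\widehat X_j$, and set
$$\mathcal D_\ell=\Big(\sum_{i=1}^nZ_i^{\otimes s}\Big)_{s\le\ell},\qquad \mathcal D_\ell^{\,j}=\Big(\sum_{i=1}^n(P_jZ_i)^{\otimes s}\Big)_{s\le\ell}.$$
A *knockoff statistic of order $\ell$* is any measurable $W=W(\mathcal D_\ell)\in\mathbb R^p$ with the flip-sign property. This means that $W(\mathcal D^{\,j}_\ell)$ equals $W^j$, the vector $W$ with its $j$th sign reversed.

The filter selects $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ such that
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},\tag{1}$$
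and $T=\infty$ if there is none. This is the knockoff+ rule. Without assumptions on the signals, the added $1$ is needed even for exact knockoffs. The false discovery proportion (FDP) is the fraction of selected features that lie in $\mathcal H_0$, or zero if nothing is selected. The FDR is its expectation.

### 2.2 General framework for FDR control

For $R\ge1$ and finite measures with densities $f,f'$, the Matusita distance is
$$\rho_R=\Big(\int\big|f^{1/R}-f'^{1/R}\big|^R\Big)^{1/R}.$$
We apply it to random variables through their laws. It is a metric, and $\rho_R^R\le\|f-f'\|_1$. Since $x\mapsto|x^{1/R}-1|^R$ is convex, $\rho_R^R$ is jointly convex and does not increase under Markov kernels.

**Theorem 1.** *Suppose that $\rho_R(\mathcal D_\ell,\mathcal D^{\,j}_\ell)\le\rho$ for all $j\in\mathcal H_0$. Then for every statistic of order $\ell$ and every $\delta\in(0,1)$,*
$$\mathrm{FDR}\le q(1-\delta)^{-R}+p(\rho/\delta)^R.$$

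The triangle inequality for $\rho_R$ lets us swap one observation at a time, and a large $R$ absorbs the factor $p$. The proof adapts that of Barber et al. (2020).

*Proof of Theorem 1.* Let $e_j(W)=\mathbf 1\{W_j\ge T\}/(1+\#\{i:W_i\le-T\})$. By (1), $\mathrm{FDP}\le q\sum_{j\in\mathcal H_0}e_j(W)$.

We claim that $\sum_je_j(W^j)\le1$. If $e_j(W^j)>0$, then $W_j<0$ and the threshold of $W^j$ is at most $|W_j|$. For $t\le|W_j|$, criterion (1) for $W^j$ reads
$$\#\{i:W_i\le-t\}\le q\big(1+\#\{i:W_i\ge t\}\big).$$
This does not involve $j$, so all such $j$ share one threshold $T^*$. Each belongs to $\{i:W_i\le-T^*\}$, and $e_j(W^j)$ is the reciprocal of the size of that set. This proves the claim.

Let $f,f_j$ be densities of $\mathcal D_\ell,\mathcal D_\ell^{\,j}$, and let $\mathcal E_j$ be the event $\{f(\mathcal D_\ell)\le(1-\delta)^{-R}f_j(\mathcal D_\ell)\}$. Off $\mathcal E_j$ we have $f^{1/R}-f_j^{1/R}>\delta f^{1/R}$, so $\mathbb P(\mathcal E_j^c)\le(\rho/\delta)^R$. Also,
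$$\mathbb E\,e_j(W)\mathbf 1_{\mathcal E_j}\le(1-\delta)^{-R}\,\mathbb E\,e_j(W^j).$$
Sum over $j\in\mathcal H_0$, and bound the FDP by one if some $\mathcal E_j$ fails. ∎

### 2.3 Approximate knockoffs via moments matching

We use three conditions.

- **(A1)** $\mathbb EZ^{\otimes s}=\mathbb E(P_jZ)^{\otimes s}$ for all $s\le m$ and $j\in\mathcal H_0$.
- **(A2)** $\|\langle Z,u\rangle\|_{\psi_2}\le\mathsf M$ for all unit vectors $u$.
- **(A3)** $Z$ has the law of $Z^\circ+\sigma G$ for some $Z^\circ$ independent of $G$.

Let $\mathrm{FDR}^*(\ell,m)$ be the supremum of the FDR over all laws satisfying (A1)–(A3) and all statistics of order $\ell$. Unless stated otherwise, $\sigma\in(0,1/2]$ is fixed, and $\mathsf M$ is fixed and exceeds a suitable absolute constant.

Some smoothness condition such as (A3) is unavoidable. An integer-valued feature can be told from a continuous knockoff by its exact column sum. If (A3) fails, it can be enforced by adding independent $\mathcal N(0,\sigma^2)$ noise to every data entry. This preserves (A1), and it preserves (A2) with a larger constant.

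**Example 1.** Suppose that the moments of $(X,\widehat X)$ up to order $m$ are swap invariant, and that $Y=X^\top\beta+\xi$ with independent noise $\xi$. Integrating out $\xi$ turns a polynomial in $Z$ into a polynomial in $(X,\widehat X)$ of no larger degree. This operation commutes with $P_j$ when $\beta_j=0$, so (A1) holds for every $\beta$. Condition (A1) also holds for any regression function if the null pairs $(X_j,\widehat X_j)_{j\in\mathcal H_0}$ are independent of the remaining coordinates of $Z$.

**Example 2.** In general, the response cannot be left out of (A1). Let $J\ge1/q$, and let $X\in[-1,1]^{J+1}$ have density proportional to $1+J^{-1}h_m(x_{J+1})\sum_{j\le J}x_j$. Take $\widehat X$ uniform and independent of $X$, and $Y=h_m(X_{J+1})+\xi$. The moments of $(X,\widehat X)$ match up to order $m$. However, $\mathbb EX_jY>0$ for every null $j\le J$, while $\mathbb E\widehat XY=0$. Marginal correlation statistics therefore select all $J$ nulls with probability tending to one.

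## 3 Two-moment-based knockoff statistics

### 3.1 The sharp threshold

Statistics of order two include those built from least squares, ridge regression, the Lasso path, the debiased Lasso, forward stepwise regression and best subset selection.

**Theorem 2.** *Let $m\ge2$ and $k=\lfloor m/2\rfloor$.*

*(a) There is $C=C(m,\mathsf M)$ such that for all $n\ge3$, $p\ge1$ and $\sigma\in(0,1]$,*
$$\mathrm{FDR}^*(2,m)\le q+C\Big(\frac{\log n}{\sigma}\Big)^{C}\sqrt{\frac{p^k}{n^{k-1}}}.$$

*(b) If $p^k/n^{k-1}\to\infty$, then $\mathrm{FDR}^*(2,m)\to1$.*

Thus four moments suffice up to $p\approx n^{1/2}$, six up to $n^{2/3}$, and eight up to $n^{3/4}$. When $p$ is polynomially below the threshold, part (a) allows $\sigma=n^{-c}$. The noise needed to smooth discrete data can then vanish.

The threshold has a simple explanation. Suppose that many features share a latent variance $S$. Multiply Gram matrix entries along a closed path $j,a_1,\dots,a_k,j$, and sum over the intermediate indices. The mean is of order $np^k\,\mathbb E[X_j^2S^k]$, which involves moments of order $2k+2$. The fluctuations are of order $n^{(k+1)/2}p^{k/2}$. These two orders agree when $p^k=n^{k-1}$. Part (a) says that no function of the sample mean and Gram matrix detects a mismatch substantially earlier.

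### 3.2 Marginal correlation and ridge regression

The failures are not confined to specially designed statistics.

**Proposition 1.** *Let $X=\sqrt S\,G$ with $S$ uniform on $[1/2,3/2]$, so that $\operatorname{Cov}(X)=I_p$. Let $\widehat X=G'$ be its Gaussian knockoff. Let $Y=X^\top\beta+\xi$, where $\xi\sim\mathcal N(0,1)$, $\|\beta\|=1$, and $\beta$ has $o(p)$ nonzero entries. If $p\to\infty$, then the statistic*
$$W_j=\frac{|\sum_iX_{ij}Y_i|-|\sum_i\widehat X_{ij}Y_i|}{(\sum_iY_i^2)^{1/2}}$$
*has $\mathrm{FDR}\to1$.*

**Remark 1.** Take $p=n$ and $\lfloor\sqrt n\rfloor$ equal nonzero coefficients. This example satisfies conditions (D1)–(D4) in Section D of the supplement of Fan et al. (2025, February version). The theorem stated there for dependent features therefore needs a further hypothesis. Its proof treats the law of a null pair as unchanged by conditioning on $Y$. The example does not bear on the theorems in their main text.

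**Proposition 2.** *Fix $m$, $\lambda>0$ and an integer $J\ge1/q$, and let $p\asymp n$. Let $\widehat b$ minimize $n^{-1}\sum_i(Y_i-\langle(X_i,\widehat X_i),b\rangle)^2+\lambda\|b\|^2$, and let $W_j=|\widehat b_j|-|\widehat b_{j+p}|$. There are linear models satisfying (A1)–(A3) for which $\liminf\mathrm{FDR}\ge J/(J+1)$.*

## 4 Higher-moment-based knockoff statistics

Statistics of higher order arise, for example, from regression with interactions. The next theorem settles the rule proposed by Fan et al. (2025).

**Theorem 3.** *Fix $\ell\ge2$ and $\varepsilon>0$.*

*(a) If $m<2\ell$ and $p\to\infty$, then $\mathrm{FDR}^*(\ell,m)\to1$.*

*(b) Let*
$$\theta=\begin{cases}1/\lfloor(3\ell-1)/2\rfloor,&2\ell\le m<3\ell,\\ 2/(2\ell-1),&3\ell\le m<4\ell.\end{cases}$$
*If $p\le n^{\theta-\varepsilon}$, then $\limsup\mathrm{FDR}^*(\ell,m)\le q$. If $p/n^\theta\to\infty$, then $\mathrm{FDR}^*(\ell,m)\to1$.*

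*(c) If $p\ge n^{1/(\ell-1)+\varepsilon}$, then $\mathrm{FDR}^*(\ell,m)\to1$ for every fixed $m$.*

For $\ell\ge3$, the failure in (c) occurs even with independent features and Gaussian knockoffs. The sample tensor then reveals individual observations. De and Kunisky (2026) use an exhaustive search for a single summand, at the same scale $n\approx p^{\ell-1}$, to distinguish Wishart tensors from Gaussian ones.

## 5 Discussions

Moments matching can preserve the analyst's freedom to choose the statistic. It requires twice as many moments as the statistic uses, and a dimension below the thresholds in Table 1. When $p$ is comparable to $n$ or larger, a guarantee based on finitely many moments must restrict either the statistic or the class of distributions.

Three questions remain. We have not determined the exact exponent for $\ell\ge3$ and $m\ge4\ell$, or the logarithmic factor in Theorem 2. Our observations are independent, so generators fitted on the same sample are not covered. Finally, the theorems specify what a generator must achieve, but do not provide an efficient generator for dependent features.

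# Supplementary Material

Section A contains two auxiliary lemmas. Sections B and C prove the upper bounds in Theorems 2 and 3, Section D proves their lower bounds, and Section E proves the propositions. Notation introduced in Sections B–E is local to each proof.

*Additional notation.* A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. A *sub-Gaussian vector* has all unit projections bounded in $\psi_2$ by a constant depending only on $\mathsf M$. With $\bar d=d+\log^4n$, such a vector $x\in\mathbb R^d$ satisfies
$$\mathbb P(\|x\|^2>C\bar d)\le\exp(-\log^4n).\tag{A.1}$$
When $d\le n$, truncation on this event changes moments of any fixed order by a negligible amount.

## A Auxiliary lemmas

We use the following inequality. For a sub-Gaussian vector $x\in\mathbb R^d$ and any tensor $A$ of order $s$,
$$\mathbb E\langle A,x^{\otimes s}\rangle^2\le C_s\,d^{\lfloor s/2\rfloor}\|A\|^2.\tag{A.2}$$
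Chen and Sanz-Alonso (2026, Theorem 2.3, with identity covariance and second moments) prove this for centered vectors dominated in convex order by $G$. By van Handel (2025, Theorem 1.1), every centered sub-Gaussian vector is so dominated by a constant multiple of $G$. The uncentered case follows by expanding around $\mathbb Ex$, whose norm is bounded.

**Lemma 1.** *If two sub-Gaussian vectors $x,x'\in\mathbb R^d$ agree outside two fixed coordinates, then*
$$\|\mathbb Ex^{\otimes s}\|^2\le C_sd^{\lfloor s/2\rfloor},\qquad\|\mathbb Ex^{\otimes s}-\mathbb Ex'^{\otimes s}\|^2\le C_sd^{\lfloor(s-1)/2\rfloor}.$$

*Proof.* The first bound follows from (A.2) by duality. Let $y$ be the common part of $x$ and $x'$. Up to permutations of factors, $x^{\otimes s}-x'^{\otimes s}$ is a sum of at most $2\cdot3^s$ terms $\pm\zeta\,e\otimes y^{\otimes b}$ with $b\le s-1$. Here $e$ is a fixed unit tensor and $\zeta$ is a monomial in the two exceptional coordinates. By Cauchy–Schwarz and (A.2), $\|\mathbb E\zeta y^{\otimes b}\|^2\le C_sd^{\lfloor b/2\rfloor}$. ∎

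For bounded random vectors $U,U'$ and $\Lambda>0$, define
$$S_\Lambda(U,U')^2=\sum_{r\ge1}\frac{\Lambda^r}{r!}\,\|\mathbb EU^{\otimes r}-\mathbb EU'^{\otimes r}\|^2.$$
Suppose that $\|\langle U,\widetilde U\rangle\|_{\psi_1}\le\tau$ for an independent copy $\widetilde U$, and likewise for $U'$. Then $\|\mathbb EU^{\otimes r}\|^2=\mathbb E\langle U,\widetilde U\rangle^r\le2\,r!\,\tau^r$. Hence, if $\Lambda\tau\le1/2$,
$$S_\Lambda(U,0)^2\le4\Lambda\tau,\qquad\sum_{r>r_0}\frac{\Lambda^r}{r!}\|\mathbb EU^{\otimes r}-\mathbb EU'^{\otimes r}\|^2\le16(\Lambda\tau)^{r_0+1}.\tag{A.3}$$

**Lemma 2.** *Let $\nu$ be a probability measure, $\lambda\ge R\ge2$, and $f,f'\in L^\lambda(\nu)$. Then*
$$\rho_R(f_+\nu,f'_+\nu)\le2\|f-f'\|_\lambda+(2\|f-1\|_\lambda)^{\lambda/R}.\tag{A.4}$$
*In particular, for bounded $U,U'$ independent of $G$,*
$$\rho_R(U+G,U'+G)\le2S_{R^2}(U,U')+\big(2S_{R^2}(U,0)\big)^R.\tag{A.5}$$

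*Proof.* For $a\ge b\ge0$ with $a>0$, we have $a^{1/R}-b^{1/R}\le(a-b)a^{1/R-1}$. So $|f_+^{1/R}-(f'_+)^{1/R}|\le2|f-f'|$ wherever $\max(f,f')\ge1/2$. Elsewhere the left side is at most one and $|f-1|>1/2$. Markov's inequality gives (A.4).

For (A.5), let $\nu$ be standard Gaussian and $\lambda=R^2$. The density of $U+G$ is $f(x)=\mathbb E\exp(\langle U,x\rangle-\|U\|^2/2)$. The $r$th Hermite component of $f-f'$ has squared $L^2$ norm $\|\mathbb EU^{\otimes r}-\mathbb EU'^{\otimes r}\|^2/r!$. Gaussian hypercontractivity gives $\|f-f'\|_\lambda\le S_\lambda(U,U')$ and $\|f-1\|_\lambda\le S_\lambda(U,0)$. ∎

## B Proof of Theorem 2(a)

Constants depend only on $m$ and $\mathsf M$. Set $R=\log^2n$ and $\tau=C_1\bar d/(\sigma^4n)$, with $C_1$ as required in Step 2. If the constant in the theorem is large enough, the claim is trivial unless $n$ is large and
$$R^2\tau\le n^{-1/k}.\tag{A.6}$$
We assume this. In particular, $d=o(n)$ and $\sigma^{-1}\le n$.

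Put $\varsigma=\sigma/\sqrt2$, and write $Z=A+\varsigma G$ with $A=Z^\circ+\varsigma G'$. By Jensen's inequality, $A$ is sub-Gaussian. It also satisfies (A1). Indeed, $\mathbb Ef(A)=\mathbb E(e^{-\varsigma^2\Delta/2}f)(Z)$ for polynomials $f$, and the Laplacian $\Delta$ commutes with $P_j$.

Fix $j\in\mathcal H_0$. We replace $A_i$ by $P_jA_i$ for one $i$ at a time, and bound the effect of one replacement on the law of $\mathcal D_2$.

**Step 1: reduction to a Gaussian shift.** The summary $\mathcal D_2$ is equivalent to the sample mean and centered Gram matrix. Condition on $A_1,\dots,A_n$, with mean $\bar A$ and centered Gram matrix $\Omega$. Let $B$ be any $d\times d$ matrix with $B^\top B=\Omega$. By rotation invariance of the noise, the sample mean and centered Gram matrix of the $Z_i$ have the joint law of
$$\Big(\bar A+\frac{\varsigma}{\sqrt n}G_0,\ \ (B+\varsigma G_1)^\top(B+\varsigma G_1)+\varsigma^2G_2^\top G_2\Big).\tag{A.7}$$
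Here $G_1$ is $d\times d$ and $G_2$ is $(n-1-d)\times d$.

Now condition only on the $n-1$ vectors that are not being replaced. Let $\mu$ be their mean and $\Omega_0$ their centered Gram matrix. Outside an event of probability $Ce^{-cn}$,
$$\|\mu\|\le C,\qquad\Omega_0\succeq(\sigma^2n/8)\,I.\tag{A.8}$$
The first bound is sub-Gaussian concentration. For the second, project the data columns orthogonally to the constant vector and to the $d$ columns formed by the $Z^\circ$ parts. This bounds $\Omega_0$ below by $\varsigma^2$ times a Wishart matrix with $n-2-d$ degrees of freedom.

Assume (A.8). Put $\kappa=1-1/n$ and $H=(\Omega_0/(\kappa n))^{-1/2}$, so that $\|H\|_{\rm op}\le C/\sigma$. If the remaining vector equals $\mu+x$, then $\bar A=\mu+x/n$ and $\Omega=\Omega_0+\kappa xx^\top$. Define
$$t=\frac{\|Hx\|^2}{n},\qquad c(t)=\frac1{1+\sqrt{1+t}},\qquad B=\Omega_0^{1/2}+\sqrt{\kappa/n}\;c(t)\,Hxx^\top.$$
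Since $2c(t)+tc(t)^2=1$, we have $B^\top B=\Omega$. By (A.7), $\mathcal D_2$ is the image under a fixed Markov kernel of $u(x)+G$, where
$$u(x)=\frac1{\varsigma\sqrt n}\Big(x,\ \sqrt\kappa\,c(t)\,Hxx^\top\Big).$$

We must compare $x=A-\mu$ with $x'=P_jA-\mu$. These vectors are sub-Gaussian, agree outside two coordinates, and have equal moments up to order $m$. Let $U$ and $U'$ be $u(x)$ and $u(x')$ multiplied by $\mathbf 1\{\|A\|^2\le C\bar d\}$. By (A.1), this truncation changes $\rho_R$ by at most $4e^{-R}$.

**Step 2: high-order terms.** For an independent copy $\widetilde x$ of $x$,
$$|\langle U,\widetilde U\rangle|\le\frac{2}{\sigma^2n}\,|\langle x,\widetilde x\rangle|\,\big(1+|\langle x,H^2\widetilde x\rangle|\big)\,\mathbf 1\{\|\widetilde x\|^2\le C\bar d\}.$$
Given $\widetilde x$, this is a product of two sub-Gaussian variables, so its $\psi_1$ norm is at most $\tau$. The same holds for $U'$. By (A.3) and (A.6), $(2S_{R^2}(U,0))^R$ is negligible. The terms of $S_{R^2}(U,U')^2$ with $r>r_0:=k(k+1)$ sum to $O(n^{-k-1})$.

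**Step 3: low-order terms.** For $r\le r_0$, remove the truncation at negligible cost. Up to permutations, each of the $2^r$ blocks of $u(x)^{\otimes r}$ has the form
$$(\varsigma\sqrt n)^{-r}\kappa^{a/2}\,c(t)^a\,(Hx)^{\otimes a}\otimes x^{\otimes r},\qquad0\le a\le r.$$
Expand $c(t)^a$ in powers of $t$ up to degree $b_0=k(r_0+k+1)$. The remainder is at most $Ct^{b_0+1}$ for all $t\ge0$. Its contribution to the expected block has norm at most $Cn^{r}\tau^{b_0+1}\le Cn^{-k-1}$.

The term containing $t^b$ is a linear image of $x^{\otimes s}$, where $s=r+a+2b\le2(r+b)$. Each factor $t$ is a contraction with $H^2/n$, whose Frobenius norm is at most $C\sqrt d/(\sigma^2n)$. The difference between the expectations of this term for $x$ and $x'$ therefore has squared norm at most
$$C\sigma^{-C}\,n^{-r}(d/n^2)^b\,\|\mathbb Ex^{\otimes s}-\mathbb Ex'^{\otimes s}\|^2.$$
This vanishes when $s\le m$. Otherwise $r+b\ge k+1$, and Lemma 1 together with $d\le n$ bounds it by
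$$C\sigma^{-C}\frac{d^{\,r+b-1}}{n^{r+b}}\le C\sigma^{-C}\frac{d^k}{n^{k+1}}.$$

**Step 4: conclusion.** By (A.5), one replacement costs at most $C(R/\sigma)^C(d^k/n^{k+1})^{1/2}$ in $\rho_R$, conditionally on the other vectors when (A.8) holds. By joint convexity of $\rho_R^R$, removing the conditioning adds at most $(Ce^{-cn})^{1/R}$, which is negligible. Summing over the $n$ replacements gives
$$\rho_R(\mathcal D_2,\mathcal D_2^{\,j})\le\rho:=C(R/\sigma)^C(d^k/n^{k-1})^{1/2}.$$
If $eR\rho>1/2$, the claim is trivial. Otherwise Theorem 1 with $\delta=e\rho$ gives $\mathrm{FDR}\le q+2eR\rho+pe^{-R}$. The last term is negligible. ∎

## C Proof of the upper bound in Theorem 3(b)

Rotation invariance no longer gives an exact Gaussian shift. We instead approximate the likelihood ratio of a small shift by a polynomial. Constants may now depend on all fixed parameters, including $\sigma$ and $\varepsilon$.

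Let $\mathcal S$ be the direct sum of the spaces of symmetric tensors of orders $1,\dots,\ell$ on $\mathbb R^d$. Define
$$\phi(z)=(w_sz^{\otimes s})_{s\le\ell}\in\mathcal S,\qquad w_s^2=d^{\lfloor(\ell-s)/2\rfloor}.$$
Then $\mathcal D_\ell$ is equivalent to $\sum_i\phi(Z_i)$. For a fixed integer $K$ and $u\in\mathcal S$, write $\psi(u)=(u,u^{\otimes2},\dots,u^{\otimes K})$.

### C.1 A polynomial likelihood ratio

**Lemma 3.** *Fix $K$ and $\lambda\ge2$, and suppose that $n^\varepsilon\bar d^{\,\ell-1}\le N\le n$. Let $Z_1,\dots,Z_N$ be i.i.d. and satisfy (A2) and (A3). Let $\nu$ be the law of $F=N^{-1/2}\sum_i\phi(Z_i)$. There is a linear map $H$ of norm at most $C$, from $\bigoplus_{r=1}^K\mathcal S^{\otimes r}$ into the mean-zero functions in $L^\lambda(\nu)$, such that for all $u\in\mathcal S$,*
$$\big\|\mathrm{Law}(F+u)-(1+H\psi(u))\,\nu\big\|_1\le C\|u\|^{K+1}+\eta_n,$$
*where $\eta_n$ is negligible.*

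*Proof.* **Step 1: nondegeneracy.** For $v=(v_s)\in\mathcal S$, put
$$f_v=\langle v,\phi\rangle,\qquad Q_a(v)=\frac1N\sum_i\|\nabla^af_v(Z_i)\|^2,\qquad\bar Q_a=\mathbb EQ_a.$$
Every polynomial $f$ of degree at most $\ell$ satisfies $\mathbb E\|\nabla f(Z)\|^2\le\ell\sigma^{-2}\mathbb Ef(Z)^2$, by Hermite expansion conditionally on $Z^\circ$. Hence $\bar Q_a\le C\bar Q_1$ for $a\ge1$.

The tensor $\mathbb E\nabla^sf_v(Z)$ equals $s!\,w_sv_s$ plus constant multiples of the contractions of $w_{s'}v_{s'}$ with $\mathbb EZ^{\otimes(s'-s)}$, for $s'>s$. By Lemma 1 and the choice of weights, each contraction has norm at most $Cw_s\|v_{s'}\|$. Thus $\|v_s\|\le C\bar Q_1(v)^{1/2}+C\sum_{s'>s}\|v_{s'}\|$. Downward induction gives $\bar Q_1(v)\ge c\|v\|^2$.

If $\|z\|^2\le C\bar d$ and $a\ge1$, then
$$\|\nabla^af_v(z)\|^2\le C\bar d^{\,\ell-1}\|v\|^2\le Cn^{-\varepsilon}N\bar Q_1(v).$$
Apply the matrix Chernoff inequality (Tropp, 2012) to the truncated summands, normalized by $\bar Q_1$. Since $\dim\mathcal S$ is polynomial in $n$, the event
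$$\mathcal E=\Big\{Q_1\ge\tfrac12\bar Q_1,\quad Q_a\le C\bar Q_1\text{ for all }a\ge1,\quad\max_i\|Z_i\|^2\le C\bar d\Big\}$$
fails with negligible probability. The inequalities here are between quadratic forms.

**Step 2: a right inverse of the Jacobian.** Write $Z_i=Z_i^\circ+\sigma g_i$, and differentiate with respect to $g=(g_i)\in\mathbb R^{Nd}$. For a matrix-valued function $A(g)$, let
$$[A]_a^2=\sup_{\|x\|=1}\ \sum_{\alpha\in\{1,\dots,Nd\}^a}\|(\partial_\alpha A)x\|^2.$$
This quantity is unchanged by tensoring $A$ with an identity matrix. The Leibniz rule gives, for $a\ge1$,
$$[AB]_a\le\sum_{b=0}^a\tbinom ab[A]_b[B]_{a-b},\qquad[A^{-1}]_a\le[A^{-1}]_0\sum_{b=1}^a\tbinom ab[A]_b[A^{-1}]_{a-b}.\tag{A.9}$$

Let $J$ be the Jacobian of $F$. Put $\Gamma=JJ^\top$, $\bar\Gamma=\mathbb E\Gamma$ and $\bar J=\bar\Gamma^{-1/2}J$. The quadratic form of $\Gamma$ is $\sigma^2Q_1$, so $\bar\Gamma\succeq cI$. On $\mathcal E$ we have $\bar J\bar J^\top\succeq I/2$ and
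$$[\bar J^\top]_a^2=\sigma^{2a}\sup_v\frac{Q_{a+1}(v)}{\bar Q_1(v)}\le C.$$
In particular $[\bar J]_0\le C$. For $a\ge1$, the derivative $\partial_\alpha J$ vanishes unless all indices in $\alpha$ belong to one observation. Hence, on $\mathcal E$, for $x=(x_i)\in\mathbb R^{Nd}$,
$$\sum_\alpha\|(\partial_\alpha\bar J)x\|^2\le\frac CN\sum_i\|\nabla^{a+1}\phi(Z_i)[x_i]\|^2\le\frac{C\bar d^{\,\ell-1}}N\|x\|^2\le C\|x\|^2.$$
Here $[x_i]$ denotes contraction in one derivative slot. The component of order $s$ contributes at most $Cw_s^2d^a\|Z_i\|^{2(s-a-1)}\|x_i\|^2$, which gives the middle bound.

By (A.9), the right inverse
$$J^+=J^\top\Gamma^{-1}=\bar J^\top(\bar J\bar J^\top)^{-1}\bar\Gamma^{-1/2}$$
satisfies $[J^+]_a\le C$ on $\mathcal E$, for each fixed $a$.

**Step 3: integration by parts.** Let $\zeta$ be a smooth function with values in $[0,1]$, equal to one on $[0,2]$ and zero on $[3,\infty)$. Set
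$$\chi=\zeta\big(n^{-\ell-1}\operatorname{tr}\Gamma^{-1}\big),\qquad V=\zeta\big(\tfrac12n^{-\ell-1}\operatorname{tr}\Gamma^{-1}\big)\,J^+,$$
both extended by zero where $\Gamma$ is singular. Then $JV=I$ on the support of $\chi$, and both cutoffs equal one near $\mathcal E$. Off $\mathcal E$, derivatives of $\chi$ and $V$ of any fixed order are bounded by a polynomial in $n$ and $\max_i\|Z_i\|$. Therefore all fixed moments of $[V]_a$ and $\|\nabla_g^a\chi\|$ are at most $C$.

Let $\delta(x)=\langle g,x\rangle-\operatorname{div}x$ be the Gaussian divergence. Let $\|\cdot\|_{a,\lambda}$ be the $L^\lambda$ Sobolev norm with $a$ derivatives in $g$. Meyer's inequality for Hilbert-valued fields states that $\|\delta(x)\|_{a,\lambda}\le C_{a,\lambda}\|x\|_{a+1,\lambda}$, with a dimension-free constant (Nualart, 2006, Proposition 1.5.7). We apply it conditionally on the $Z_i^\circ$.

Define $\mathcal T\xi=\delta(V\xi)$, which maps $\mathcal S^{\otimes r}$-valued functions to $\mathcal S^{\otimes(r-1)}$-valued ones. By Meyer's and Hölder's inequalities, $\|\mathcal T\xi\|_{a,\lambda}\le C\|\xi\|_{a+1,2\lambda}$. For deterministic $\xi\in\mathcal S^{\otimes r}$ with $1\le r\le K+1$, the variable $H_r\xi:=\mathcal T^r(\chi\xi)$ therefore has mean zero and $L^\lambda$ norm at most $C\|\xi\|$.

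The operator $\mathcal T$ does not enlarge supports. Integrating by parts $r$ times thus gives
$$\mathbb E\,\chi\,\langle\nabla^rf(F),\xi\rangle=\mathbb E\,f(F)\,H_r\xi$$
for smooth compactly supported $f$. Take $|f|\le1$ and expand $\mathbb E\chi f(F+u)$ in $u$ to order $K$. The same identity, applied to translates of $f$, bounds the remainder by $C\|u\|^{K+1}$. Replacing $\chi$ by one, on the left and in the zeroth-order term, has negligible cost. The lemma follows with $H(\xi_1,\dots,\xi_K)=\sum_r\mathbb E[H_r\xi_r\mid F]/r!$. ∎

### C.2 Replacing one observation

Let $k=\lfloor m/\ell\rfloor\in\{2,3\}$ and $L_a=\lfloor(\ell a-1)/2\rfloor$. Then $\theta=(k-1)/L_{k+1}\le2/(2\ell-1)$. We may assume $\varepsilon<\theta$, so that $\bar d\le Cn^{\theta-\varepsilon}$. Fix $R>4/\varepsilon$ and $j\in\mathcal H_0$, and replace $Z_i$ by $P_jZ_i$ for one $i$ at a time.

At any step, at least $(n-1)/2$ of the other observations have a common law. From these, form $B=\lfloor(n-1)/(2N)\rfloor$ blocks of size $N=\lceil n^\varepsilon\bar d^{\,\ell-1}\rceil$. Note that $N=o(n)$, so $BN\asymp n$. Let $F_1,\dots,F_B$ be the normalized block sums of Lemma 3.

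Adding $\phi(Z)$ to the total has the same effect as adding $u=\phi(Z)/(B\sqrt N)$ to every $F_b$. It therefore suffices to compare $(F_b+u)_{b\le B}$ with $(F_b+u')_{b\le B}$, where $u'$ is built from $P_jZ$. At negligible cost, set $u=u'=0$ when $\|Z\|^2>C\bar d$. Then
$$\|u\|^2\le C\bar d^{\,\ell}N/n^2\le Cn^{\varepsilon}\bar d^{\,2\ell-1}/n^2\le Cn^{-2\varepsilon}.$$

Choose $K$ large in terms of $R$ and $\varepsilon$. By Lemma 3, the two laws are within $Cn^{-2R}$ in total variation of $f\nu^{\otimes B}$ and $f'\nu^{\otimes B}$, where
$$f(y_1,\dots,y_B)=\mathbb E_u\prod_b\big(1+(H\psi(u))(y_b)\big)$$
and $f'$ uses $u'$. Taking positive parts does not increase these errors.

For a constant $c_0$, the inequality of Rio (2009, Proposition 2.1) for centered variables gives
$$\|c_0+H\xi\|_\lambda^2\le c_0^2+(\lambda-1)\|H\xi\|_\lambda^2\le c_0^2+\Lambda\|\xi\|^2,$$
where $\Lambda$ is a constant. By Minkowski's inequality, a tensor product of contractions from Hilbert spaces into $L^\lambda$ is again a contraction when $\lambda\ge2$. Put $U=\sqrt B\,\psi(u)$ and $U'=\sqrt B\,\psi(u')$. We obtain
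$$\|f-f'\|_\lambda^2\le\sum_{r=1}^B\tbinom Br\Lambda^r\|\mathbb E\psi(u)^{\otimes r}-\mathbb E\psi(u')^{\otimes r}\|^2\le S_\Lambda(U,U')^2.$$
Likewise, $\|f-1\|_\lambda\le S_\Lambda(U,0)$.

For an independent copy $\widetilde Z$ of $Z$,
$$|\langle U,\widetilde U\rangle|\le KB|\langle u,\widetilde u\rangle|\le Cn^{-1}\bar d^{\,\ell-2}\big(1+\langle Z,\widetilde Z\rangle^2\big)\mathbf 1\{\|\widetilde Z\|^2\le C\bar d\}.$$
Hence (A.3) applies with $\tau=C\bar d^{\,\ell-1}/n\le Cn^{-1/(2\ell-1)}$. Choose $\lambda$ so that $(2S_\Lambda(U,0))^{\lambda/R}=O(n^{-2})$. Choose $r_0$ so that the terms of $S_\Lambda(U,U')^2$ beyond $r_0$ sum to $O(n^{-4})$.

For $r\le r_0$, remove the truncation. Each block of $U^{\otimes r}$ is $B^{r/2}u^{\otimes a}$ for some $a$ with $r\le a\le Kr$. The squared norm of the difference of expectations is at most
$$(BN)^{-a}\,\|\mathbb E\phi(Z)^{\otimes a}-\mathbb E\phi(P_jZ)^{\otimes a}\|^2.$$
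By (A1), this vanishes for $a\le k$. For $a>k$, apply Lemma 1 to each block indexed by $s_1,\dots,s_a\le\ell$, and use
$$\sum_{i=1}^a\Big\lfloor\frac{\ell-s_i}2\Big\rfloor+\Big\lfloor\frac{s_1+\dots+s_a-1}2\Big\rfloor\le L_a.$$
This gives the bound $Cd^{L_a}/n^a$. It is largest at $a=k+1$, because $L_{a+1}-L_a\le\ell-1$ and $d^{\,\ell-1}\le n$.

Applying (A.4) and summing over the $n$ replacements yields
$$\rho_R(\mathcal D_\ell,\mathcal D_\ell^{\,j})\le C\big(d^{L_{k+1}}/n^{k-1}\big)^{1/2}+C/n\le Cn^{-\varepsilon/2}.$$
Theorem 1 with $\delta=n^{-\varepsilon/4}$ completes the proof. ∎

## D Proofs of the lower bounds

In this section $Y\sim\mathcal N(0,1)$ is independent of everything else. All features are null, so the FDR is the probability of making any selection. The variables $V_a=(X_a+\widehat X_a)/\sqrt2$ are unchanged by every swap.

### D.1 Proof of Theorem 2(b) and the lower bounds in Theorem 3(a), (b)

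**Lemma 4.** *Let $\ell,r\ge2$ and $L=\lfloor(\ell r-1)/2\rfloor$. If $p^L/n^{r-2}\to\infty$, then $\mathrm{FDR}^*(\ell,\ell r-1)\to1$.*

Theorem 2(b) is the case $\ell=2$, $r=k+1$. The lower bounds in Theorem 3(a) and (b) are the cases $r=2,3,4$.

*Proof.* Let $t=\ell r-2L\in\{1,2\}$ and $J=\lceil1/q\rceil$.

**The distribution.** Let $(S,B,\widehat B)\in[1,2]\times[-1,1]^{J}\times[-1,1]^J$ have density
$$1+J^{-1}h_L(2S-3)\sum_{j\le J}h_t(B_j)\tag{A.10}$$
with respect to the uniform law. For $j\le J$, set $X_j=B_j+G_j$ and $\widehat X_j=\widehat B_j+G_j'$. Given all these variables, let the other features and knockoffs be i.i.d. $\mathcal N(0,S)$. Conditions (A2) and (A3) hold.

Take a polynomial in $Z$ of degree less than $\ell r=2L+t$. Its conditional expectation given $(S,B,\widehat B)$ is a combination of monomials $S^aB^\alpha\widehat B^{\alpha'}$ with $2a+|\alpha|<2L+t$. For each $j$, either $a<L$ or $\alpha_j<t$, so the monomial is orthogonal to the perturbation in (A.10). The expectation is thus the same as under the unperturbed law, which is swap invariant. This proves (A1) with $m=\ell r-1$.

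**A multigraph.** Place $r$ vertices on a cycle, and take $\lfloor\ell/2\rfloor$ copies of the cycle. For $r=2$, the cycle is a double edge. If $\ell$ is odd, add the chords $\{i,i+\lfloor r/2\rfloor\}$ for $i\le\lfloor r/2\rfloor$. If $r$ is also odd, attach an unpaired half-edge to vertex $r$. If $\ell r$ is even, cut one edge into two unpaired half-edges.

The result is connected, has $L$ edges and $t$ unpaired half-edges, and has degree $\ell$ at every vertex. We claim that every set of between $1$ and $r-2$ vertices has at least $\ell$ outgoing edges and unpaired half-edges in total.

Cutting an edge cannot lower this count. The cycles contribute $2\lfloor\ell/2\rfloor$ for each arc of the set, which suffices unless $\ell$ is odd and the set is a single arc. Such an arc contains the unpaired half-edge or has an outgoing chord, since an arc that is a union of chords has at least $r-1$ vertices. This proves the claim.

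Consequently, if a partition of the vertices into $b\ge3$ parts has $c$ edges between parts, then
$$c\ge\frac{\ell b-t}2\ge L\,\frac{b-2}{r-2}.\tag{A.11}$$
The second inequality holds because $(\ell b-t)/(b-2)$ decreases in $b$.

**The statistic.** Assign to the edges $e$ disjoint sets $I_e\subset\{J+1,\dots,p\}$ of size $N=\lfloor(p-J)/L\rfloor$. Let $t_v$ be the number of unpaired half-edges at vertex $v$. For $j\le J$, define
$$Q_j=\sum_{(a_e)\in\prod_eI_e}\ \prod_{v=1}^r\Big(\sum_{i=1}^nX_{ij}^{t_v}\prod_{e\ni v}V_{i,a_e}\Big),$$
and define $\widehat Q_j$ with $\widehat X_{ij}$ in place of $X_{ij}$. Set $W_j=\operatorname{sign}(Q_j-\widehat Q_j)$ for $j\le J$, and $W_j=0$ otherwise. This is a knockoff statistic of order $\ell$.

Expanding $Q_j$ assigns an observation to each vertex. A term has mean zero unless every $V_{i,a}$ appears to an even power. By connectivity, all vertices must then receive the same observation, so
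$$\mathbb EQ_j=nN^L\,\mathbb E[X_j^tS^L].$$

Expanding $\mathbb EQ_j^2$ gives two copies of the graph, and every term has bounded expectation. Suppose that the endpoints of an edge receive different observations in one copy. Parity forces the other copy to use the same two observations and the same label $a_e$ on that edge.

Terms with no such edge contribute $(\mathbb EQ_j)^2+O(nN^{2L})$. In terms with $c\ge1$ such edges, both copies use the same $b\ge2$ observations. These terms contribute $O(n^bN^{2L-c})$. Relative to $n^2N^{2L}$, this is $O(1/N)$ when $b=2$. When $b\ge3$, (A.11) bounds it by
$$C\big(n^{r-2}/N^L\big)^{(b-2)/(r-2)}\to0.$$

The same calculation applies to $\widehat Q_j$. Hence, in probability,
$$\frac{Q_j-\widehat Q_j}{nN^L}\to\mathbb E\big[(X_j^t-\widehat X_j^t)S^L\big]=\frac1J\int_1^2s^Lh_L(2s-3)\,ds\cdot\frac12\int_{-1}^1x^th_t(x)\,dx>0.$$
So $W_1=\dots=W_J=1$ with probability tending to one. Since $qJ\ge1$, these features are selected. ∎

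### D.2 Proof of Theorem 3(c)

The case $\ell=2$ follows from Theorem 2(b). Assume $\ell\ge3$ and $m\ge2$, and let $N=\lfloor p/(\ell+1)\rfloor$.

Take all features and knockoffs independent. For $j\le N$, let $X_j=(B_j+G_j)/\sqrt2$, where $B_j$ follows the $m$-point Gauss quadrature rule for $\mathcal N(0,1)$. All other variables are standard Gaussian. The variable $B_j$ is bounded and has the first $2m-1$ Gaussian moments. It also satisfies $\mathbb Ee^{sB_j}\le e^{s^2/2}$, because the quadrature error is a positive multiple of an even-order derivative. Conditions (A1)–(A3) hold.

Take $\ell$ disjoint groups of $N$ indices larger than $N$. Let $g_i^{(1)},\dots,g_i^{(\ell)}$ collect the corresponding values of $V$ in observation $i$. These are independent standard Gaussian vectors. For $x=(x_1,\dots,x_{\ell-1})\in(\{\pm1\}^N)^{\ell-1}$, put
$$w_i(x)=\prod_{a<\ell}\frac{\langle g_i^{(a)},x_a\rangle}N,\qquad y(x)=\sum_iw_i(x)\,g_i^{(\ell)}.$$
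Let $\widehat x$ maximize $\|y(x)\|$, with ties broken in a fixed order, and let $w=w(\widehat x)\in\mathbb R^n$. The maximizer is a swap-invariant function of $\mathcal D_\ell$. We show that, with probability tending to one,
$$c\le\|w\|_\infty\le\|w\|\le C.\tag{A.12}$$

Given the first $\ell-1$ groups, $\|y(x)\|^2$ is distributed as $\|w(x)\|^2\chi^2_N$. A union bound over the $2^{(\ell-1)N}$ choices shows that $\|y(x)\|^2\asymp N\|w(x)\|^2$ for all $x$ simultaneously. The choice $x_a=\operatorname{sign}(g_1^{(a)})$ gives $w_1(x)\to(2/\pi)^{(\ell-1)/2}$. Hence $\|w\|\ge c$.

The assumption on $p$ provides a fixed $s\in[2,2(\ell-1))$ with $n\le N^{s/2}$. By Chevet's inequality and Gaussian concentration, an $n\times N$ Gaussian matrix has $\ell_2\to\ell_s$ norm at most $C(\sqrt N+n^{1/s})\le C\sqrt N$ with high probability. Hölder's inequality then gives $\|w\|_\gamma\le C$ for $\gamma=s/(\ell-1)<2$. Since $\|w\|\le\|w\|_\gamma$ and $\|w\|^2\le\|w\|_\infty^{2-\gamma}\|w\|_\gamma^\gamma$, we obtain (A.12).

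For $j\le N$, the sums $A_j=\sum_iw_iX_{ij}$ and $\widehat A_j=\sum_iw_i\widehat X_{ij}$ are functions of $\mathcal D_\ell$. Given $w$, they are independent, and $\widehat A_j\sim\mathcal N(0,\|w\|^2)$. In $A_j$, separate the bounded variable $B_{ij}$ that carries the largest weight. For large $z$, this gives
$$\mathbb P(|A_j|>z\mid w)\le2\exp\Big(-\frac{(z-C)^2}{2\|w\|^2-c^2}\Big).$$
For a large constant $z$, the right side is at most $(q/4)\,\mathbb P(|\widehat A_j|>z\mid w)$, uniformly under (A.12). The latter probability is bounded below.

Set $W_j=\mathbf 1\{|\widehat A_j|>z\}-\mathbf 1\{|A_j|>z\}$ for $j\le N$, and $W_j=0$ otherwise. By the conditional law of large numbers, (1) holds at $t=1$ with probability tending to one. ∎

## E Proofs for Section 3.2

### E.1 Proof of Proposition 1

Given $(S_i,Y_i)_{i\le n}$, the null statistics are i.i.d. copies of $\sqrt{v_n}\,|G_1|-|G_2|$, where
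$$v_n=\frac{\sum_iS_iY_i^2}{\sum_iY_i^2}\to\frac{\mathbb ES^2+\mathbb ES}{2}=\frac{25}{24}$$
in probability. Let $\pi(t)=\mathbb P(\sqrt{1.01}\,|G_1|-|G_2|\ge t)$. By Gaussian tail estimates, we can fix $t$ with $\mathbb P(|G_2|\ge t)\le q\pi(t)/2$.

With probability tending to one, at least $(\pi(t)-o(1))p$ statistics are at least $t$, and at most $(q\pi(t)/2+o(1))p$ are at most $-t$. The filter then selects a positive fraction of all features, of which only $o(p)$ are nonnull. ∎

### E.2 Proof of Proposition 2

Use the construction in Lemma 4 with $J+1$ special pairs, replacing the density (A.10) by
$$1+J^{-1}h_m(2S-3)\,B_{J+1}\sum_{j\le J}B_j.$$
Let $Y=X_{J+1}+\xi$ with $\xi\sim\mathcal N(0,1)$. The same orthogonality argument and Example 1 give (A1). Conditions (A2) and (A3) also hold.

Given $S$, the $2J+2$ special variables are centered, with covariance
$$\tfrac43I+\frac{h_m(2S-3)}{9J}\,\Pi.$$
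Here $\Pi$ is the adjacency matrix of the star that joins $X_{J+1}$ to $X_1,\dots,X_J$.

Let $\mathbf U$ contain the special data columns and $\mathbf A$ the other columns. Put $\mathbf K=\mathbf A\mathbf A^\top/n+\lambda I$. Minimizing first over the other coefficients shows that the special coefficients are
$$\big(I+\mathbf U^\top\mathbf K^{-1}\mathbf U/n\big)^{-1}\,\mathbf U^\top\mathbf K^{-1}\mathbf Y/n.$$

Let $a_i$ be the $i$th row of $\mathbf A$, and let $\mathbf A_{-i}$ omit that row. The Schur complement formula, Gaussian concentration of quadratic forms and the rank-one bound for resolvent traces give, uniformly in $i$,
$$\frac1{(\mathbf K^{-1})_{ii}}=\lambda+\frac\lambda n\,a_i^\top\big(\mathbf A_{-i}^\top\mathbf A_{-i}/n+\lambda I\big)^{-1}a_i=\lambda+c_nS_i+o_{\mathbb P}(1).$$
Here $c_n=(\lambda/n)\operatorname{tr}(\mathbf A^\top\mathbf A/n+\lambda I)^{-1}$. Since $p\asymp n$, it lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

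Given $\mathbf A$ and the $S_i$, the rows of $(\mathbf U,\boldsymbol\xi)$ are independent and centered, and $\|\mathbf K^{-1}\|_{\rm op}\le1/\lambda$. The quadratic forms above therefore have conditional variance $O(1/n)$. A uniform law of large numbers gives $\mathbf U^\top\mathbf K^{-1}\boldsymbol\xi/n=o_{\mathbb P}(1)$ and
$$\mathbf U^\top\mathbf K^{-1}\mathbf U/n=\alpha(c_n)I+\alpha'(c_n)\Pi+o_{\mathbb P}(1),$$
where
$$\alpha(c)=\frac43\,\mathbb E\frac1{\lambda+cS},\qquad\alpha'(c)=\frac1{9J}\,\mathbb E\frac{h_m(2S-3)}{\lambda+cS}.$$
By Rodrigues' formula, $\alpha'(c)\ne0$ for $c>0$, because the $m$th derivative of $s\mapsto1/(\lambda+cs)$ has constant sign.

Thus the special coefficients equal $e_{J+1}-y+o_{\mathbb P}(1)$, where $e_{J+1}$ is the coordinate vector of the signal and $y=((1+\alpha)I+\alpha'\Pi)^{-1}e_{J+1}$. This matrix is positive definite and bounded, so $y_{J+1}\ge c$. For $j\le J$, the coordinate $y_j=-\alpha'y_{J+1}/(1+\alpha)$ is then bounded away from zero. The knockoff coordinates of $y$ vanish.

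For any column $a$ of $\mathbf A$, the ridge coefficient is at most $|a^\top\mathbf K_-^{-1}\mathbf Y|/n$ in absolute value. Here $\mathbf K_-$ is formed like $\mathbf K$ from the other $2p-1$ columns. Given those columns, $\mathbf Y$ and the $S_i$, this is the absolute value of a centered Gaussian variable with variance at most $2\|\mathbf Y\|^2/(\lambda n)^2$. These coefficients therefore tend to zero uniformly.

We conclude that $\min_{j\le J}W_j\ge c$ with probability tending to one, while $\min_jW_j\ge-o_{\mathbb P}(1)$. Since $qJ\ge1$, all $J$ special nulls are selected. There is only one nonnull feature, so $\mathrm{FDP}\ge J/(J+1)$. ∎
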